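\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[thm]{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\re}{\mathfrak{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\La}{\boldsymbol{\Lambda}}
\newcommand{\wh}{\widehat}
\newcommand{\Ob}{\bar\Omega}
\newcommand{\cu}{\mathsf{u}}
\newcommand{\ct}{\mathsf{t}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the amount of side information needed to detect a low rank matrix below the spectral threshold.}
\author{Claude}
\date{Autonomous unpublished manuscript}
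\maketitle

\begin{abstract}
An $n\times n$ matrix of fixed rank is observed in complex Gaussian noise of variance $1/n$. If its largest singular value $\lambda_1$ is less than $1$ and its singular vectors are unknown, it cannot be detected consistently. We determine how much must be known about these vectors for detection to become possible or, equivalently, how large a set of matrices a single test can detect. Consistent detection is possible with $b$ bits of side information if and only if $b/\sqrt n\to\infty$. More precisely, we compute the minimal number of bits, with its exact constant and over all encodings and all tests, for false alarm probabilities ranging from constant to exponentially small. In the exponential regime, the answer solves an allocation problem of water-filling type. For weak tensors of order $d$, the critical number of bits is of order $n^{1-1/d}$, and the constant is again explicit.
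\end{abstract}

\section{Introduction}

Let $\Y$ be an $n\times n$ matrix which is equal either to a Gaussian noise $\Z$ with independent entries of variance $1/n$, or to $\X+\Z$, where the \emph{spike} $\X$ is deterministic and of fixed rank $r$. Deciding between these two cases is a basic model for the detection of sources by a large array of sensors \cite{NE,BDMN}. As $n\to\infty$, everything depends on the largest singular value $\lambda_1$ of $\X$. The largest singular value of $\Y$ separates from the noise and gives a consistent test if $\lambda_1>1$, and it does not separate if $\lambda_1<1$ \cite{BGN}.

In the zone $\lambda_1<1$, no test is consistent. Montanari \emph{et al.} \cite{MRZ} proved this for $r=1$. Chevreuil and Loubaton \cite{CL} proved it for any $r$, by rotating the spike with Haar matrices and bounding the second-order moment of the likelihood ratio; they studied tensors in \cite{CLt}. Tests that are better than a random guess do exist, and their best power is known in several spiked models \cite{OMH,JO,JCL}. Thresholds and free energies have also been obtained for spikes drawn from specified priors \cite{PWBM,Banks,EJ,LM,CMX}.

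The obstruction in \cite{CL} comes entirely from the ignorance of the singular vectors. A known spike, however small $\lambda_1>0$ may be, is detected by its matched filter with exponentially small errors. This raises two questions, which turn out to be equivalent. If a test is allowed to give up on some spikes, what proportion of them can it detect? If the detector receives a message about the spike it should look for, how long must the message be? A bounded second-order moment only shows that this proportion is small when the false alarm probability is small. At the other extreme, a description of the spike to a fixed precision takes a number of bits of order $n$.

In this paper, we answer both questions to first order. The critical length is $\sqrt n$. A message of $o(\sqrt n)$ bits does not change the limiting power of the best test. A message of $\rho\sqrt n$ nats is worth exactly one additional Gaussian observation with signal-to-noise ratio $\rho^2\lambda_1^2/(2-2\lambda_1^2)$. A message of $Rn$ nats gives a false alarm exponent that we compute for all $R$ and $r$. The difficulty lies in the converses. They must cover \emph{every} set of spikes of a given measure, so that no independence or symmetry of the prior is available.

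To our knowledge these questions have not been treated for spiked models, but they have relatives elsewhere. Janssen \cite{Janssen} showed that a goodness-of-fit test is powerful in only a few directions. Testing with rate-limited messages goes back to Ahlswede and Csisz\'ar \cite{AC}, for memoryless sources. The scale $\sqrt n$ and the encoding by spherical caps appear in one-way communication complexity \cite{Raz,GKKRW}, and scalar products between large sets of vectors are studied in \cite{CR}; these works concern orders of magnitude. The other ideas that we borrow are credited where they are used.

\section{Model, notation, assumption}

Matrices are equipped with the scalar product $\ip{\mathbf A}{\mathbf B}=\Tr(\mathbf A\mathbf B^*)$, the Frobenius norm $\|\cdot\|$ and the spectral norm $\|\cdot\|_2$. The real part is $\re$, the standard normal distribution function is $\Phi$, and $\sigma$ is the semicircle law on $[-2,2]$. Logarithms are natural. The letters $c,C$ denote positive constants that do not depend on $n$.

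The entries of $\Z$ are i.i.d. $\mathcal N_c(0,1/n)$. A spike is a matrix $\X=\U\La\V^*$, where $\U,\V$ are $n\times r$ with orthonormal columns. The matrix $\La=\diag(\lambda_1,\dots,\lambda_r)$ is known and fixed, and we assume throughout that
\[
1>\lambda_1\ge\dots\ge\lambda_r>0 .
\]
For a square matrix $\A$, we set $\wh\A=\left(\begin{smallmatrix}0&\A\\ \A^*&0\end{smallmatrix}\right)$. We index the spike by the block-diagonal matrix $w=\sqrt n\,\diag(\U,\V)$, so that $\wh\X_w=w\wh\La w^*/n$. The letters $\xi,m,G$ also denote block-diagonal matrices with two $n\times r$ blocks, and $\Theta,\Omega,Q,H$ block-diagonal matrices with two $r\times r$ blocks. Such a matrix is called standard Gaussian if the entries of its blocks are i.i.d. $\mathcal N_c(0,1)$. The law of $w$ when $\U,\V$ are independent and Haar distributed is $\mu$.

We write $\PP_0$ for the law of $\Z$, $\PP_w$ for the law of $\X_w+\Z$, and $\PP_\nu=\int\PP_w\,d\nu(w)$ for a prior $\nu$. A test is a function $\varphi(\Y)\in[0,1]$. Its \emph{detection set} at power $\beta$ is the closed set $T(\varphi,\beta)=\{w:\E_w\varphi\ge\beta\}$. The object of the paper is
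\begin{equation}
B_n(\alpha,\beta)=\inf\big\{-\log\mu\big(T(\varphi,\beta)\big)\ :\ \E_0\varphi\le\alpha\big\}.
\end{equation}
Let also $N_n(\alpha,\beta)$ be the smallest number of tests of level $\alpha$ whose detection sets at power $\beta$ cover all the spikes. A helper who knows $w$ but not $\Y$ needs $\log N_n$ nats to tell the detector which test to use.

\begin{lem}\label{lem:bank}
$B_n(\alpha,\beta)\le\log N_n(\alpha,\beta)$ and $\log N_n(\alpha,\beta-\frac1n)\le B_n(\alpha,\beta)+C\log n$.
\end{lem}
\begin{proof}
The first inequality is the union bound. By Pinsker's inequality, power functions are $C$-Lipschitz in $w$. For the second inequality, it is therefore enough to cover at power $\beta$ a net of at most $e^{Cn\log n}$ spikes. Multiplying $\Y$ on both sides by Haar unitary matrices before applying $\varphi$ preserves the level. The resulting detection set contains a given spike with probability $\mu(T(\varphi,\beta))$. Hence $C'n\log n/\mu(T(\varphi,\beta))$ independent rotations cover the net with positive probability.
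\end{proof}

We need three properties of $\mu$. If $G$ is standard Gaussian and $|G|=(G^*G)^{1/2}$, then $w=\sqrt n\,G|G|^{-1}$ has law $\mu$ and is independent of $|G|$. Moreover,
\begin{equation}\label{eq:polar}
\E\|G-w\|^2=\E\big\||G|-\sqrt n\,\mathbf I\big\|^2\le n^{-1}\E\|G^*G-n\mathbf I\|^2=2r^2 .
\end{equation}
As $\E|G|$ is a scalar matrix, $\E[G\mid w]=w/\sqrt{\gamma_n}$ with $\gamma_n\to1$. Jensen's inequality gives
\begin{equation}\label{eq:subg}
\log\E_\mu\exp(2\re\ip{\xi}{w})\le\gamma_n\|\xi\|^2\quad\text{for all }\xi .
\end{equation}
Since $|G|/\sqrt n\to\mathbf I$, uniform integrability shows that the left-hand side is $\|\xi\|^2+o(1)$ when $\xi$ stays bounded.

Secondly, concentration on the unitary group \cite[Ch.~5]{Meckes} gives, for every $L$-Lipschitz function $\psi$ of $w$,
\begin{equation}\label{eq:conc}
\log\E_\mu\exp(\psi-\E_\mu\psi)\le CL^2 .
\end{equation}

Thirdly, for $p\in[0,1)^r$, let the \emph{cap} $\mathcal C(p)$ be the set of $w$ such that the upper $r\times r$ blocks of $\U$ and $\V$ are within $n^{-1/2}$ of $\diag(\sqrt{p_j})$. Such a block $\boldsymbol\Psi$ has a density proportional to $\det(\mathbf I-\boldsymbol\Psi^*\boldsymbol\Psi)^{n-2r}$ \cite{Collins}. If the $p_j$ stay away from $1$, it follows that
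\begin{equation}\label{eq:cap}
-\log\mu(\mathcal C(p))\le-2n\sum_j\log(1-p_j)+C\Big(\sqrt{n\max_jp_j}+\log n\Big).
\end{equation}

\section{Prior on a detection set and expression of the second-order moment.}

A test has power at least $\beta$ against any prior carried by $T(\varphi,\beta)$. We choose an exponential tilt of $\mu$ restricted to this set. Such tilts are familiar from mean-field decompositions of measures \cite{Eldan}; here a single one suffices.

\begin{lem}\label{lem:prior}
Fix $\kappa\in(0,\frac12)$ and let $\mu(T)\ge e^{-b}$. For $n$ large, there is a prior $\nu$ carried by $T$, with mean $m$, such that
\begin{itemize}
\item[(a)] $\log\E_\nu\exp(2\re\ip{\xi}{w-m})\le\|\xi\|^2/\kappa$ for all $\xi$;
\item[(b)] $\|m\|^2\le\gamma_nb/(1-\kappa\gamma_n)$;
\item[(c)] $\log\E_\mu(d\nu/d\mu)^q\le C_q\,b$ for every $q>1$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\Gamma(\xi)=\log\int_T\exp(2\re\ip{\xi}{w})\,d\mu$, and let $\xi_*$ maximize $\Gamma(\xi)-\|\xi\|^2/\kappa$. Define
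\[
d\nu=\mathbb I_T\exp\big(2\re\ip{\xi_*}{w}-\Gamma(\xi_*)\big)\,d\mu .
\]
Stationarity gives $\xi_*=\kappa m$. Maximality gives $\Gamma(\xi_*+\xi)-\Gamma(\xi_*)\le2\re\ip{\xi}{m}+\|\xi\|^2/\kappa$, which is (a). It also gives $\Gamma(\xi_*)\ge\kappa\|m\|^2-b$. The Kullback--Leibler divergence $D=D(\nu\|\mu)=2\kappa\|m\|^2-\Gamma(\xi_*)$ is thus at most $b+\kappa\|m\|^2$.

The variational formula for $D$ and \eqref{eq:subg} at $\xi=m/\gamma_n$ show that $\|m\|^2\le\gamma_nD$, whence (b). Finally, $\log(d\nu/d\mu)=D+2\kappa\re\ip{m}{w-m}$ on $T$. By (a), the left-hand side of (c) is at most $(q-1)D+(q-1)^2\kappa\|m\|^2$.
\end{proof}

Let $\LL=d\PP_\nu/d\PP_0$, and let $w,w'$ be independent with law $\nu$. We define the \emph{overlap}, its mean and its fluctuation by
\[
\Omega=w^*w'/\sqrt n,\qquad\Ob=m^*m/\sqrt n,\qquad\Xi=\Omega-\Ob .
\]
As in \cite{MRZ,CL}, integrating out the noise gives
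\begin{equation}\label{eq:second}
\E_0\LL^2=\E\exp(2n\re\ip{\X_w}{\X_{w'}})=\E\exp\ip{J\Omega}{\Omega},\qquad J\Omega=\wh\La\,\Omega\,\wh\La .
\end{equation}
The operator $J$ is Hermitian, with eigenvalues $\pm\lambda_i\lambda_j$ for $1\le i,j\le r$. If $\Xi$ were standard Gaussian, \eqref{eq:second} would be equal to $\exp(v_0+v(m))$, where
\begin{equation}\label{eq:v}
v_0=-\sum_{i,j=1}^r\log(1-\lambda_i^2\lambda_j^2),\qquad
v(m)=\ip{J(I-J)^{-1}\Ob}{\Ob}=\sum_{k\ge1}\ip{J^k\Ob}{\Ob}.
\end{equation}
Let $a,a'$ be the norms of the two blocks of $\Ob$, so that $a+a'\le\|m\|^2/\sqrt n$. The $k$-th term of the series equals $\|\Ob^{1/2}\wh\La^k\Ob^{1/2}\|^2$. It is at most $2aa'\lambda_1^{2k}$ for odd $k$, and at most $(a^2+a'^2)\lambda_1^{2k}$ for even $k$. Summing and using $4aa'\le(a+a')^2$, we obtain
\begin{equation}\label{eq:theta}
v(m)\le\frac{\lambda_1^4(a+a')^2+2\lambda_1^2(1-\lambda_1^2)aa'}{1-\lambda_1^4}\le\theta\,\frac{\|m\|^4}{n},
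\qquad\theta=\frac{\lambda_1^2}{2(1-\lambda_1^2)} .
\end{equation}

\section{Results}

The first result covers all the false alarm probabilities that are not exponentially small.

\begin{thm}\label{thm:main}
Fix $\beta\in(0,1)$. Let $\alpha_n\in(0,\beta)$ satisfy $\log(1/\alpha_n)=o(n)$, and set $\Delta_n=\Phi^{-1}(\beta)-\Phi^{-1}(\alpha_n)$. Then
\[
B_n(\alpha_n,\beta)=\sqrt{2n\,\frac{1-\lambda_1^2}{\lambda_1^2}\,\big(\Delta_n^2-v_0\big)_+}\ +\ o\big(\sqrt n\,(1+\Delta_n)\big).
\]
\end{thm}

By Lemma \ref{lem:bank}, this formula and the following ones also hold for $\log N_n$. With $\rho\sqrt n$ nats of side information, the best limiting power at level $\alpha$ is therefore
\[
\Phi\Big(\Phi^{-1}(\alpha)+\sqrt{v_0+\theta\rho^2}\Big).
\]
For $\rho=0$, this is the kind of power envelope found in \cite{OMH,JO,JCL}. Consistent detection with $b_n$ nats is possible if and only if $b_n/\sqrt n\to\infty$. Moreover, the impossibility result of \cite{CL} remains true when the spike is known to lie in an arbitrary set of Haar measure $e^{-O(\sqrt n)}$, and this order cannot be improved.

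To describe the exponential regime, we define for $p\in[0,1]$
\begin{equation}\label{eq:e}
g_{\lambda,p}(x)=1-p+\frac{p}{1-\lambda x+\lambda^2},\qquad e_\lambda(p)=-2\int\log g_{\lambda,p}\,d\sigma .
\end{equation}
The function $e_\lambda$ is strictly convex, with $e_\lambda(0)=e_\lambda'(0)=0$ and $e_\lambda(1)=\lambda^2$.

\begin{problem}\label{pr:alloc}
Given $R\ge0$, maximize $\sum_{j=1}^re_{\lambda_j}(p_j)$ over $p\in[0,1)^r$ under the constraint
\[
-2\sum_{j=1}^r\log(1-p_j)\le R .
\]
\end{problem}

The maximum $\mathcal E(R)$ is continuous and increases strictly from $0$ to $\sum_j\lambda_j^2$. This limit is the exponent of the matched filter.

\begin{thm}\label{thm:rate}
For $\beta\in(0,1)$ and $0<E<\sum_j\lambda_j^2$, we have $\ \frac1nB_n(e^{-nE},\beta)\to\mathcal E^{-1}(E)$.
\end{thm}

We show in the Appendix that
\begin{equation}\label{eq:scalar}
e_\lambda(p)=\max_{0\le q<1}\Big[\lambda^2q^2-2\chi\Big(\log\frac{1-p}{1-q}\Big)\Big],\qquad\chi(u)=u_+-1+e^{-u_+},
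\end{equation}
and that the maximizer solves $\frac1{1-q}=\frac1{1-p}+\lambda^2q$. The marginal gain per nat spent on the $j$-th pair of singular vectors is then $\lambda_j^2q_j(1-q_j)$. Problem \ref{pr:alloc} is thus of water-filling type: this quantity has a common level for all the $j$ that receive information. As $R\to0$, we have $\mathcal E(R)\sim\theta R^2/2$, in agreement with Theorem \ref{thm:main}.

Lastly, we consider tensors of order $d\ge3$. The spike is $\X=(\U_1\otimes\dots\otimes\U_d)\La$ for a fixed non-zero core $\La\in(\mathbb C^r)^{\otimes d}$. The noise has i.i.d. $\mathcal N_c(0,1/n)$ entries, and $\mu$ is the product of $d$ Haar measures. In this case, $\lambda_1$ denotes the maximum of $|\ip{\La}{x_1\otimes\dots\otimes x_d}|$ over unit vectors, and the hypothesis $\lambda_1<1$ is replaced by the following one.

\begin{thm}\label{thm:tensor}
Assume that $\E_{\mu\otimes\mu}\exp(2pn\re\ip{\X_w}{\X_{w'}})$ is bounded for some $p>1$. Fix $0<\alpha<\beta<1$ and set $\Delta=\Phi^{-1}(\beta)-\Phi^{-1}(\alpha)$. Then
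\[
B_n(\alpha,\beta)\sim d\,\Big(\frac{\Delta^2}{2\lambda_1^2}\Big)^{1/d}n^{1-1/d}.
\]
\end{thm}

By \cite[Theorem 3]{CLt}, the assumption holds if $\|\La\|^2<\frac d2\min_{0<u<1}\big(-u^{-d}\log(1-u^2)\big)$. We do not treat the undetectable tensors for which it fails.

The proofs are organized as follows. We first show that $\Xi$ does behave as a standard Gaussian matrix, whatever the set $T$, as long as $b=o(n)$. We then exhibit a statistic that accounts for the whole second-order moment, which gives Theorem \ref{thm:main}. Theorem \ref{thm:rate} needs a different converse, based on the entropy power inequality.

\section{The second-order moment: concentration of the overlap.}

\begin{lem}\label{lem:overlap}
Let $\nu$ be given by Lemma \ref{lem:prior}, with $\kappa$ fixed and $1\le b=o(n)$. Then $\Xi$ converges in law to a standard Gaussian matrix and, uniformly in $\Theta$,
\begin{equation}\label{eq:mgf}
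\log\E\exp(2\re\ip{\Theta}{\Xi})\le(1+o(1))\|\Theta\|^2 .
\end{equation}
\end{lem}
\begin{proof}
Set $x=w-m$ and $y=w'-m$, so that $\sqrt n\,\Xi=x^*y+m^*y+x^*m$. To study the first term, we replace $x$ by a Haar distributed matrix.

The function $\ell(\xi)=\log\E\exp(2\re\ip{\xi}{y})$ is convex and lies between $0$ and $\|\xi\|^2/\kappa$. It is therefore $(4u/\kappa)$-Lipschitz on the ball of radius $u$. Consequently,
\[
\psi(w)=\ell\big((w-m)\Theta/\sqrt n\big)\quad\text{and}\quad\psi_0(w)=\ell\big(w\Theta/\sqrt n\big)
\]
are $L$-Lipschitz with $L=8\|\Theta\|^2/(\kappa\sqrt n)$, and $|\psi-\psi_0|\le L\|m\|\le CL\sqrt b$.

For $u\ge1$, the inequalities of Jensen and Cauchy--Schwarz, Lemma \ref{lem:prior}(c) and \eqref{eq:conc} give
\[
\log\E_\nu e^{\pm(\psi_0-\E_\mu\psi_0)}\le\frac1u\log\E_\nu e^{\pm u(\psi_0-\E_\mu\psi_0)}\le C\Big(\frac bu+uL^2\Big).
\]
We take $u=1+\sqrt b/L$. Since $\log\E e^{f}\ge-\log\E e^{-f}$, the quantity $\log\E_\nu e^{\psi_0}$ is within $C(L\sqrt b+L^2)$ of $\E_\mu\psi_0$. By \eqref{eq:conc}, so is $\log\E_\mu e^{\psi_0}$. Hence
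\begin{equation}\label{eq:swap}
\big|\log\E_\nu e^{\psi}-\log\E_\mu e^{\psi_0}\big|\le C\|\Theta\|^2\Big(\sqrt{b/n}+\|\Theta\|^2/n\Big).
\end{equation}
By Fubini's theorem,
\[
\E_\nu e^\psi=\E\exp\big(2\re\ip{\Theta}{x^*y/\sqrt n}\big),\qquad
\E_\mu e^{\psi_0}=\E_y\,\E_{w\sim\mu}\exp\big(2\re\ip{y\Theta^*/\sqrt n}{w}\big).
\]
For every $y$, we have $\|y\Theta^*\|/\sqrt n=\|\Theta\|(1+O(\sqrt{b/n}))$. By \eqref{eq:subg} and the remark following it, $\log\E_\mu e^{\psi_0}$ is at most $(1+o(1))\|\Theta\|^2$, and it tends to $\|\Theta\|^2$ for fixed $\Theta$. Thus $x^*y/\sqrt n$ converges to a standard Gaussian matrix.

By Lemma \ref{lem:prior}(a), the log-Laplace transform of $(m^*y+x^*m)/\sqrt n$ is at most $C(b/n)\|\Theta\|^2$. This proves the convergence of $\Xi$. Given $\epsilon>0$, H\"older's inequality and \eqref{eq:swap} also provide $\delta>0$ such that the left-hand side of \eqref{eq:mgf} is at most $(1+\epsilon)\|\Theta\|^2$ for $\|\Theta\|^2\le\delta n$ and $n$ large.

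For $\|\Theta\|^2>\delta n$, we return to $\mu\otimes\mu$ by H\"older's inequality and Lemma \ref{lem:prior}(c), and we apply \eqref{eq:subg}. The left-hand side of \eqref{eq:mgf} is then at most $C_\epsilon b+(1+\epsilon)\gamma_n\|\Theta\|^2+2\|\Theta\|\|\Ob\|$. The first and last terms are $o(\|\Theta\|^2)$.
\end{proof}

From now on, we write $b=\rho\sqrt n$ with $c\le\rho=o(\sqrt n)$, so that $\|\Ob\|\le C\rho$. Averaging the exponential of \eqref{eq:mgf} over a Gaussian $\Theta$ shows that $\E e^{t\|\Xi\|^2}\le C_t$ for every $t<1$. If $p\ge1$ and $p\lambda_1^2<t<1$, we maximize $p\ip{J\Omega}{\Omega}-t\|\Xi\|^2$ over $\Xi$ and find
\begin{equation}\label{eq:pmoment}
\E\exp\big(p\ip{J\Omega}{\Omega}\big)\le C_t\exp\ip{pJ(I-pJ/t)^{-1}\Ob}{\Ob}\le e^{C\rho^2}.
\end{equation}
For bounded $\rho$, the case $p>1$ gives uniform integrability in \eqref{eq:second}. For $\rho\to\infty$, we take $p=1$ and $t$ close to $1$. We conclude that
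\begin{equation}\label{eq:L2}
\E_0\LL^2=e^{v_0+v(m)}+o(1)\quad\text{if }\rho\text{ is bounded},\qquad
\log\E_0\LL^2\le v(m)+o(\rho^2)\quad\text{if }\rho\to\infty .
\end{equation}

The following classical argument turns an exact second-order moment into a bound on the power.

\begin{lem}\label{lem:power}
Suppose that a statistic $S$ converges in law to $\mathcal N(0,\tau^2)$ under $\PP_0$ and to $\mathcal N(\tau^2,\tau^2)$ under $\PP_\nu$, and that $\E_0\LL^2\to e^v$. If $\limsup\E_0\varphi\le\alpha$, then
\[
\limsup\int\varphi\,d\PP_\nu\le\Phi(\Phi^{-1}(\alpha)+\tau)+\big(e^v-e^{\tau^2}\big)^{1/2}.
\]
\end{lem}
\begin{proof}
Let $\LL_M=\min(M,e^{S-\tau^2/2})$. Expanding the square shows that $\E_0(\LL-\LL_M)^2\to e^v-e^{\tau^2}$ when $n\to\infty$ and then $M\to\infty$. Moreover, $\E_0\varphi\LL_M\le u\E_0\varphi+\E_0(\LL_M-u)_+$ for every $u\ge0$. In the limit, the best $u$ gives the Neyman--Pearson power $\Phi(\Phi^{-1}(\alpha)+\tau)$.
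\end{proof}

\section{The sub-exponential regime: proof of Theorem \ref{thm:main}.}

\subsection{Two statistics}

We define the Chebyshev polynomials $\cu_k$ and $\ct_k$ by
\[
\frac1{1-zx+z^2}=\sum_{k\ge0}\cu_k(x)z^k,\qquad-\log(1-zx+z^2)=\sum_{k\ge1}\ct_k(x)\frac{z^k}k .
\]
The $\cu_k$ are orthonormal for $\sigma$. We fix a degree $K$, which is sent to infinity at the end.

The first statistic depends only on the singular values of $\Y$. Under $\PP_0$, the variables $\frac12\Tr\ct_{2k}(\wh\Y)$, once centered, converge to independent $\mathcal N(0,k)$ variables. This is the central limit theorem for square complex Wishart matrices \cite{KMS}. Under any $\PP_w$, they are shifted by $\Tr\La^{2k}+o_P(1)$; see \eqref{eq:A3}. We set
\[
S_0=\sum_{k\le K}\frac{\Tr\La^{2k}}{2k}\Big(\Tr\ct_{2k}(\wh\Y)-\E_0\Tr\ct_{2k}(\wh\Y)\Big),\qquad
s_0^2=\sum_{k\le K}\frac{(\Tr\La^{2k})^2}{k}.
\]
Then $S_0$ tends to $\mathcal N(0,s_0^2)$ under $\PP_0$ and to $\mathcal N(s_0^2,s_0^2)$ under $\PP_w$. As $K\to\infty$, $s_0^2\to v_0$.

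The second statistic uses a matrix $m$ such that $\|m\|^2\le Cb$:
\[
S=\sum_{k=1}^K\Tr\big(\wh\La^km^*\cu_k(\wh\Y)m\big),\qquad s^2=\sum_{k=1}^K\ip{J^k\Ob}{\Ob}.
\]
We have $0\le v(m)-s^2\le C\lambda_1^{2K}\rho^2$, with $C$ independent of $K$. The next lemma is proved in the Appendix. As it applies to arbitrary sequences $(m,\A)$, its estimates are uniform.

\begin{lem}\label{lem:stat}
Let $\Y=\A+\Z$, where $\A$ is deterministic, of rank at most $2r$, and $\|\A\|_2\le2$. Let $\Pi$ be the orthogonal projection on the range of $\wh\A$, and assume that $\|\Pi m\|\le C\rho$. Set $\bar S=\sum_{k=1}^K\Tr(\wh\La^km^*\wh\A^km)$.
\begin{itemize}
\item[(i)] If $\rho$ is bounded and $s^2$ converges, then $S-\bar S$ is asymptotically $\mathcal N(0,s^2)$ and asymptotically independent of the singular values of $\Y$.
\item[(ii)] If $\rho\to\infty$, then for fixed $t>0$ and $|x|\le C\rho^2$,
\[
\PP\big(\pm(S-\bar S)\ge x\big)\le\exp\big(t^2s^2/2-tx+o(\rho^2)\big).
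\]
\end{itemize}
\end{lem}

Let $\delta_n=(\rho/\sqrt n)^{1/4}$, which tends to $0$. We say that $w$ is \emph{aligned} if $\|m^*(w-m)\|\le\delta_nb$. In this case, $w^*m/\sqrt n=\Ob+o(\rho)$. Since $\wh\X_w^k=w\wh\La^kw^*/n$, Lemma \ref{lem:stat} applies to $\A=\X_w$, with
\begin{equation}\label{eq:shift}
\bar S=s^2+o(\rho^2).
\end{equation}

By passing to subsequences, we only need to consider two cases. Either $\alpha_n\to\alpha>0$, and then $\Delta_n$ has a finite limit $\Delta$. Or $\alpha_n\to0$, and then $\Delta_n^2\sim2\log(1/\alpha_n)$.

\subsection{Construction of the tests}

Let each block of $m$ have upper left entry $\sqrt{b/2}$ and zeros elsewhere. Then $v(m)=\theta\rho^2$. By \eqref{eq:cap}, the cap $\mathcal C(b/2n,0,\dots,0)$ has measure at least $e^{-b(1+o(1))}$. Its elements satisfy $\|m^*(w-m)\|\le C\sqrt b$, so they are aligned.

If $\alpha_n\to\alpha>0$, we take any $\rho>0$ with $v_0+\theta\rho^2>\Delta^2$, and then $K$ such that $\tau^2=s_0^2+s^2>\Delta^2$. The statistic $S_0+S$ tends to $\mathcal N(0,\tau^2)$ under $\PP_0$, and to $\mathcal N(\tau^2,\tau^2)$ uniformly on the cap. For $n$ large, a threshold test thus has level at most $\alpha_n$ and power at least $\beta$ on the cap.

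If $\alpha_n\to0$, we take $\rho=(1+\epsilon)\Delta_n/\sqrt\theta$ and reject when $S\ge(1-\epsilon')s^2$. By Lemma \ref{lem:stat}(ii) with $t=\epsilon'$, the power tends to $1$ uniformly on the cap. With $\A=0$ and $t=1$, the level is at most $\exp(-(\frac12-\epsilon')s^2+o(\rho^2))$. This is less than $\alpha_n$ if $K$ is large and $\epsilon'$ is small.

In both cases, we obtain the upper bound on $B_n$ stated in Theorem \ref{thm:main}.

\subsection{Converse when $\alpha_n\to\alpha>0$}

Fix $\rho>0$. Suppose that, along a subsequence, tests $\varphi$ of level $\alpha_n$ have detection sets of measure at least $e^{-\rho\sqrt n}$. Let $\nu$ and $m$ be given by Lemma \ref{lem:prior}. We may assume that $\Ob$ converges. By \eqref{eq:theta} and Lemma \ref{lem:prior}(b), $v=\lim v(m)$ is at most $\theta\rho^2/(1-\kappa)^2$.

By Lemma \ref{lem:prior}(a), $w$ is aligned with $\nu$-probability tending to $1$. Lemma \ref{lem:stat}(i), \eqref{eq:shift} and \eqref{eq:L2} then show that Lemma \ref{lem:power} applies to $S_0+S$, with $\tau^2=s_0^2+\lim s^2$ and limiting second-order moment $e^{v_0+v}$. As $K\to\infty$, we have $\tau^2\to v_0+v$. Therefore
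\[
\beta\le\Phi\big(\Phi^{-1}(\alpha)+\sqrt{v_0+v}\big).
\]
Letting $\kappa\to0$, we get $\Delta^2\le v_0+\theta\rho^2$, which is the desired lower bound on $\rho$.

\subsection{Converse when $\alpha_n\to0$}

We keep the same notation, but $\rho$ is now a fixed multiple of $\Delta_n$. The full second-order moment would lose a factor $2$ in the exponent. We recover it by conditioning on the noise, as is done for other priors in \cite{Banks}.

Let $\mathcal A=\{S\le s^2+\epsilon\rho^2\}$. By \eqref{eq:shift} and Lemma \ref{lem:stat}(ii) with $t$ small, $\PP_\nu(\mathcal A)\to1$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cond}
(\beta-o(1))^2\le\alpha_n\,\E_0[\LL^2\mathbb I_{\mathcal A}]
=\alpha_n\,\E\Big[e^{\ip{J\Omega}{\Omega}}\,\PP\big(\X_w+\X_{w'}+\Z\in\mathcal A\mid w,w'\big)\Big].
\end{equation}
We call a pair $(w,w')$ typical if both $w$ and $w'$ are aligned and $\|\Xi\|\le\delta_n\sqrt n$. By Lemma \ref{lem:prior}(a) and \eqref{eq:mgf}, the other pairs have probability at most $Ce^{-c\delta_n^2b}$, and $\delta_n^2b/\rho^2\to\infty$. By H\"older's inequality and \eqref{eq:pmoment}, they contribute $o(1)$ to the last expectation.

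For a typical pair, $w^*w'/n=o(1)$, so the columns of $w/\sqrt n$ and $w'/\sqrt n$ are asymptotically orthonormal. Hence $\A=\X_w+\X_{w'}$ satisfies $\|\Pi m\|\le C\rho$. In the expansion of $\wh\A^k$, each mixed product contains the factor $w^*w'/n$ or its adjoint. It follows that $\bar S=2s^2+o(\rho^2)$. Lemma \ref{lem:stat}(ii) with $t=1$ bounds the conditional probability in \eqref{eq:cond} by $\exp(-s^2/2+\epsilon\rho^2+o(\rho^2))$. Using \eqref{eq:L2}, we obtain
\[
\log\frac1{\alpha_n}\le v(m)-\frac{s^2}2+\epsilon\rho^2+o(\rho^2)
\le\Big(\frac{\theta}{2(1-\kappa)^2}+C\lambda_1^{2K}+\epsilon+o(1)\Big)\rho^2 .
\]
As $\kappa$, $\epsilon$ and $1/K$ are arbitrarily small, $\Delta_n^2\le(1+o(1))\theta\rho^2$. This completes the proof of Theorem \ref{thm:main}.

\section{The exponential regime: computation of the rate.}

\subsection{Construction of the tests}

Let $p$ solve Problem \ref{pr:alloc}. By \eqref{eq:cap}, $\mu(\mathcal C(p))\ge e^{-nR-o(n)}$. We extend $g_j=g_{\lambda_j,p_j}$ continuously by constants outside $[-2,2]$. Let $a_j\in\mathbb C^{2n}$ have entries $1/\sqrt2$ in positions $j$ and $n+j$, and zeros elsewhere. We consider
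\[
S'=2n\sum_{j=1}^ra_j^*\big(\mathbf I-g_j(\wh\Y)^{-1}\big)a_j .
\]
Uniformly for $w\in\mathcal C(p)$, \eqref{eq:A1} gives $a_j^*\cu_k(\wh\Y)a_j\to p_j\lambda_j^k=\int\cu_kg_j\,d\sigma$ in probability for each $k\ge1$. The spectral measure of $\wh\Y$ at $a_j$ therefore converges to $g_j\sigma$, and $S'/n\to2\sum_j\int(g_j-1)\,d\sigma=0$. The test that rejects when $S'\ge-\epsilon n$ has power tending to $1$ on the cap.

Under $\PP_0$, unitary invariance allows us to replace $\sqrt{2n}\,a_j$ by the sum of columns $j$ and $r+j$ of a matrix $w\sim\mu$ independent of $\Y$. The event $\|G-w\|\le n^{1/4}$ is independent of $(w,\Y)$ and, by \eqref{eq:polar}, has probability tending to $1$. On this event, replacing $w$ by $G$ changes $S'$ by $o(n)$. The $r$ vectors then become independent standard Gaussian vectors of $\mathbb C^{2n}$. Integrating them out gives
\[
\E_0e^{S'}\le e^{o(n)}\,\E_0\prod_j\det g_j(\wh\Y)=\exp\big(-n\mathcal E(R)+o(n)\big).
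\]
The last equality follows from the semicircle law and Gaussian concentration, since $\Tr\log g_j(\wh\Z)$ is a $C$-Lipschitz function of $\sqrt n\,\Z$. The level is thus at most $\exp(-n\mathcal E(R)+\epsilon n+o(n))$. This proves that $\limsup B_n/n\le\mathcal E^{-1}(E)$.

The choice of this test is suggested by the large deviations of random spectral measures. Their rate function, found by Gamboa and Rouault \cite{GR}, is a reversed Kullback--Leibler divergence as in \eqref{eq:e}.

\subsection{Converse}

Suppose that, along a subsequence, a test of level $e^{-nE}$ has a detection set $T$ with $\mu(T)\ge e^{-nR}$. We prove that $E\le\mathcal E(R)$.

Following \cite{CMX}, we enrich the observation. For $t\ge0$ and $H\ge0$, we observe
\[
\sqrt t\,\X_w+\Z\quad\text{and}\quad wH^{1/2}+Z',
\]
where $Z'$ is standard Gaussian and $w$ follows a prior $\nu$. Let $\LL_{t,H}$ be the likelihood ratio with respect to pure noise, and let $I(t,H)$ be the mutual information between $w$ and the observation. Expectations are taken with the signal present, and brackets $[\,\cdot\,]$ denote posterior means. We set $Q=[w]^*[w]/n$ and
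\[
F(t,H)=\tfrac1n\E\log\LL_{t,H}=t\Tr\La^2+\Tr H-\tfrac1nI(t,H).
\]

We use the following fact \cite{RPD}. Let $x$ be a bounded real random vector and $z$ a standard real Gaussian vector. Then $I(x;\mathbf S^{1/2}x+z)$ is a concave function of the matrix $\mathbf S\ge0$. Its gradient is $\frac12\E\Sigma$ and its Hessian is $-\frac12\E(\Sigma\otimes\Sigma)$, where $\Sigma$ is the posterior covariance of $x$. Applied to $x=(\X_w,w)$, this shows that $F$ is jointly convex and that
\begin{equation}\label{eq:grad}
\partial_tF=\E\|[\X_w]\|^2,\qquad\nabla_HF=\E Q .
\end{equation}
The variational formula of \cite{CMX} is proved under concentration and regularity hypotheses that an arbitrary $T$ need not satisfy. We therefore derive the inequality we need directly.

\emph{Step 1: choice of the prior.} Fix a large integer $M$ and set $\delta=M^{-2}$. Fix also a finite family of matrices $0\le H'\le\mathbf I$ that spans the Hermitian block-diagonal matrices. Let $\mathcal H$ be the finite set of the points $i\delta\mathbf I$ and $i\delta\mathbf I+\delta H'$, for $1\le i\le M$.

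Let $\LL^T$ denote the likelihood ratio for the prior $\mu(\cdot\mid T)$. For $H\in\mathcal H$, the function $f_H(w)=\frac1n\E(\log\LL^T_{1,H}\mid w)$ is bounded by a constant. Given $w$, $\log\LL^T_{1,H}$ is a $C\sqrt n$-Lipschitz function of the standardized noise. Thus $\frac1n\log\LL^T_{1,H}-f_H(w)\to0$ in $L^1$, uniformly in $w$.

We partition $T$ into at most $n^C$ cells on which every $f_H$ varies by at most $1/n$. We let $\nu$ be $\mu$ conditioned on the largest cell. Then $D(\nu\|\mu)\le nR+o(n)$. For this prior, $\LL_{1,H}\le n^C\LL^T_{1,H}$ and $\E(\LL^T_{1,H}/\LL_{1,H})=1$. The two logarithms thus differ by $O(\log n)$ in $L^1$, and
\begin{equation}\label{eq:Fconc}
\E\big|\tfrac1n\log\LL_{1,H}-F(1,H)\big|\to0\qquad\text{for }H\in\mathcal H .
\end{equation}
For every $u$, the test satisfies $\beta\le\PP(\LL_{1,H}>e^{nu})+e^{nu}e^{-nE}$. Hence $E\le F(1,H)+o(1)$ for all $H\in\mathcal H$.

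\emph{Step 2: concentration of $Q$.} The quantity $\E\Tr Q$ is non-decreasing in $H$ and lies in $[0,2r]$. We can therefore choose $H_0=i\delta\mathbf I$, with $1\le i\le M$, such that it increases by at most $2r/M$ between $H_0$ and $H_0+\delta\mathbf I$, at $t=1$.

For $0\le H'\le\mathbf I$, we realize the observation at $H_0+uH'$, $0\le u\le\delta$, by adding to the observation at $H_0$ the path $u\mapsto uwH'^{1/2}+W_u$. Here $W$ is a standard complex Brownian motion. The posterior mean $[w]_u$ is a martingale, and $\E\|[w]_u-[w]_0\|^2\le2rn/M$. Thus $\E\|Q_u-Q_0\|\le CM^{-1/2}$; the constants in front of powers of $M$ do not depend on $M$.

By It\^o's formula, the log-likelihood ratio has drift $n\Tr(H'Q_u)$ and quadratic variation $O(n)$. For $H'$ in the fixed family, \eqref{eq:Fconc} then shows that $\delta^{-1}\int_0^\delta\Tr(H'Q_u)\,du$ is within $o(1)$ of a constant in $L^1$. Writing $\bar Q=\E Q_0$, we deduce that
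\[
\E\|Q_0-\bar Q\|\le CM^{-1/2}+o(1).
\]

Now take $H'=\mathbf I$, and let $\Sigma_u$ be the posterior covariance of $w$ seen as a real vector. The Hessian formula reads $\frac d{du}\E\Tr\Sigma_u=-2\E\|\Sigma_u\|^2$. As $\Tr\Sigma_u\le2rn$, there is $u\le\delta$ such that $\E\|\Sigma_u\|^2\le rn/\delta$. The law of total covariance then gives $\E\|\Sigma_0\|\le\sqrt{rn/\delta}+2rn/M$.

Since $\|[\X_w]-[\U]\La[\V]^*\|\le C\|\Sigma_0\|/n$ at $H_0$, \eqref{eq:grad} becomes
\[
\partial_tF(1,H_0)=\Tr(\La\bar Q_1\La\bar Q_2)+O(M^{-1/2})+o(1),
\]
where $\bar Q_1,\bar Q_2$ are the blocks of $\bar Q$. Let $1\ge q_{i1}\ge\dots\ge q_{ir}\ge0$ be the eigenvalues of $\bar Q_i$. By Horn's inequalities for the singular values of a product, this trace is at most $\sum_j\lambda_j^2q_{1j}q_{2j}$.

\emph{Step 3: convexity.} The value $F(0,H)$ lies above the tangent plane of $F$ at $(1,H_0)$. As $\|H_0\|_2\le1/M$, we obtain for every $H\ge0$
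\begin{equation}\label{eq:tangent}
E\le\sum_j\lambda_j^2q_{1j}q_{2j}+\Tr H(\mathbf I-\bar Q)-\tfrac1nI(0,H)+CM^{-1/2}+o(1).
\end{equation}

\emph{Step 4: the entropy power inequality.} Fix an eigenbasis of each $\bar Q_i$, and take $H$ diagonal in these bases, with entries $h_{ij}$. Let $G=w|G|/\sqrt n$, where $w\sim\nu$ and $|G|$ is independent of $w$ and distributed as in \eqref{eq:polar}. The divergence of $G$ from a standard Gaussian matrix equals $D(\nu\|\mu)$.

We express the blocks of $G$ in the chosen bases and order the $2r$ columns. The chain rule splits the divergence into terms $nR_{ij}\ge0$, which do not depend on the $h_{ij}$ and satisfy $\sum R_{ij}\le R+o(1)$. Each column has mean square norm $n$, so its differential entropy given the previous columns is $n\log(\pi e)-nR_{ij}$. The entropy power inequality \cite[Ch.~17]{CT}, in its conditional form and applied column by column, gives
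\[
I(G;GH^{1/2}+Z')\ge n\sum_{i,j}\log\big(1+h_{ij}e^{-R_{ij}}\big).
\]

To return to $w$, we write $GH^{1/2}+Z'$ as the sum of $wH^{1/2}+\sqrt{1-\epsilon}\,Z''$ and $(G-w)H^{1/2}+\sqrt\epsilon\,Z'''$, with independent standard noises. For fixed $h_{ij}$, the first term carries an information of at most $I(0,H)+C\epsilon n$. By \eqref{eq:polar}, the second carries at most $C/\epsilon$. Taking $\epsilon=n^{-1/2}$, we get $I(G;GH^{1/2}+Z')\le I(0,H)+o(n)$.

\emph{Step 5: optimization.} We extract a subsequence along which the $q_{ij}$ and $R_{ij}$ converge, and we minimize the limit of \eqref{eq:tangent} over the $h_{ij}$. Writing $q=1-e^{-z}$, we have
\[
\inf_{h\ge0}\big[he^{-z}-\log(1+he^{-R'})\big]=-\chi(z-R').
\]
The infimum would be $-\infty$ for $q=1$, which is therefore excluded. Consequently,
\[
E\le\sum_j\Big[\lambda_j^2(1-e^{-z_{1j}})(1-e^{-z_{2j}})-\chi(z_{1j}-R_{1j})-\chi(z_{2j}-R_{2j})\Big]+CM^{-1/2}.
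\]
The function $1-e^{-z}$ is log-concave and $\chi$ is convex. The $j$-th bracket can thus only increase if $z_{1j},z_{2j}$ and $R_{1j},R_{2j}$ are replaced by their respective averages. By \eqref{eq:scalar}, it is at most $e_{\lambda_j}(p_j)$, where $-2\log(1-p_j)=R_{1j}+R_{2j}$. This $p$ is admissible in Problem \ref{pr:alloc}, so $E\le\mathcal E(R)+CM^{-1/2}$. Letting $M\to\infty$ completes the proof of Theorem \ref{thm:rate}.

\section{The tensor case: proof of Theorem \ref{thm:tensor}.}

Lemmas \ref{lem:bank}, \ref{lem:prior} and \ref{lem:overlap} hold, with the same proofs, for matrices with $d$ blocks. Let $b=\rho n^{1-1/d}$ with $\rho$ fixed. Let $\nu$ be the prior attached to a detection set of measure at least $e^{-b}$. The second-order moment is $\E e^{\Psi(\Omega)}$, where
\[
\Psi(\Omega)=2n^{1-d/2}\,\re\ip{\La}{(\Omega_1\otimes\dots\otimes\Omega_d)\La}.
\]
Set $\bar\X=n^{-d/2}(m_1\otimes\dots\otimes m_d)\La$ and $\tau^2=\Psi(\Ob)=2n\|\bar\X\|^2$. The spectral decompositions of the blocks $\Ob_i\ge0$ and the inequality of arithmetic and geometric means give
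\begin{equation}\label{eq:tau}
\tau^2\le2n^{1-d/2}\lambda_1^2\prod_i\Tr\Ob_i\le2\lambda_1^2\Big(\frac{\rho}{d(1-\kappa)}\Big)^d+o(1).
\end{equation}
Since $\|\Ob\|\le Cn^{1/2-1/d}$, we have for every $\Xi$
\begin{equation}\label{eq:Psi}
|\Psi(\Ob+\Xi)-\tau^2|\le Cn^{1/d-1/2}\|\Xi\|+Cn^{1-d/2}\|\Xi\|^d .
\end{equation}
By Lemma \ref{lem:overlap}, $\Psi(\Omega)-\tau^2\to0$ in probability. For $\epsilon$ small, $e^{\Psi(\Omega)}$ is uniformly integrable on the event $\|\Xi\|\le\epsilon\sqrt n$. The complement has probability at most $e^{-cn}$. By the assumption, H\"older's inequality and Lemma \ref{lem:prior}(c), $\E e^{p'\Psi(\Omega)}\le e^{Cb}$ for $1<p'<p$. The complement therefore contributes $o(1)$, and $\E_0\LL^2=e^{\tau^2}+o(1)$.

The statistic $2n\re\ip{\Y}{\bar\X}$ has law $\mathcal N(0,\tau^2)$ under $\PP_0$, and $\mathcal N(\Psi(w^*m/\sqrt n),\tau^2)$ under $\PP_w$. Under $\nu$, Lemma \ref{lem:prior}(a) gives $w^*m/\sqrt n-\Ob\to0$ in probability. By \eqref{eq:Psi}, the mean is $\tau^2+o_P(1)$. Along a subsequence on which $\tau$ converges, Lemma \ref{lem:power} yields $\Delta\le\lim\tau$. Letting $\kappa\to0$ in \eqref{eq:tau}, we get $\Delta^2\le2\lambda_1^2(\rho/d)^d$.

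Conversely, we choose bases of $\mathbb C^r$ in which $\La_{1,\dots,1}=\lambda_1$. The cap with parameters $(b/dn,0,\dots,0)$ in each of the $d$ modes has measure at least $e^{-b(1+o(1))}$. On this cap, $\sqrt{2n}\,\re\Y_{1,\dots,1}$ is Gaussian with variance $1$, and its mean tends to $\sqrt2\,\lambda_1(\rho/d)^{d/2}$. If this limit exceeds $\Delta$, the threshold test of level $\alpha$ has power at least $\beta$ on the cap for $n$ large. This proves Theorem \ref{thm:tensor}.

\appendix

\emph{Polynomials of the observation.} Let $\Y=\A+\Z$, with $\A$ of rank at most $2r$ and $\|\A\|_2\le2$. Fix $K$, $\epsilon>0$ and deterministic unit vectors $a,a'$. For $n$ large, with probability at least $1-e^{-cn}$, we have $\|\Y\|_2\le5$ and, for $1\le k,l\le2K$,
\begin{gather}
|a^*(\cu_k(\wh\Y)-\wh\A^k)a'|\le\epsilon,\label{eq:A1}\\
|\Tr\cu_k(\wh\Y)|\le\epsilon\sqrt n,\qquad|\Tr(\cu_k\cu_l)(\wh\Y)-2n\,\mathbb I_{k=l}|\le\epsilon n,\label{eq:A2}\\
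|\Tr\ct_k(\wh\Y)-\Tr\ct_k(\wh\Z)-\Tr\wh\A^k|\le\epsilon.\label{eq:A3}
\end{gather}

These facts are standard, and we recall the argument. For a polynomial $f$, invariance and Wick's formula show that $\E f(\wh\Z)$ is the identity multiplied by $\int f\,d\sigma+O(1/n)$. On the convex set $\|\Z\|_2\le3$, whose complement is exponentially unlikely, $a^*f(\wh\Z)a'$ and $n^{-1/2}\Tr f(\wh\Z)$ are $C$-Lipschitz in $\Z$. Gaussian concentration gives \eqref{eq:A1} and \eqref{eq:A2} for $\A=0$. Adding $\A$ changes the traces by $O(1)$, which proves \eqref{eq:A2}.

Next, consider the formal series $\mathbf R=\sum_kz^k\cu_k(\wh\Z)$. We have
\[
\sum_kz^k\cu_k(\wh\Y)=\sum_{j\ge0}z^j(\mathbf R\wh\A)^j\mathbf R,\qquad
\sum_k\frac{z^k}k\Tr\big(\ct_k(\wh\Y)-\ct_k(\wh\Z)\big)=\sum_{j\ge1}\frac{z^j}j\Tr(\mathbf R\wh\A)^j .
\]
Each coefficient on the right-hand sides involves finitely many bilinear forms of the $\cu_k(\wh\Z)$ at deterministic vectors. By the case $\A=0$, $\mathbf R$ can be replaced by $\mathbf I$ with an arbitrarily small error. This gives \eqref{eq:A1} and \eqref{eq:A3}.

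\medskip
\emph{Proof of Lemma \ref{lem:stat}.} Let $O$ be independent of $\Y$, and Haar distributed among the block-diagonal unitary matrices that fix the range of $\Pi$ pointwise. The matrix $O^*\wh\Y O$ has the same law and the same eigenvalues as $\wh\Y$. We may thus replace $m$ by $Om$ in $S$ and work conditionally on $\Y$. With $\Pi^\perp=\mathbf I-\Pi$ and $G$ standard Gaussian, $Om$ has the law of
\[
\Pi m+n^{-1/4}\Pi^\perp GD,\qquad D=(G^*\Pi^\perp G/n)^{-1/2}\,(m^*\Pi^\perp m/\sqrt n)^{1/2}.
\]
Fix $\epsilon>0$. We discard an event of probability $e^{-cn}$, which is harmless since $\rho^2=o(n)$. We may then assume \eqref{eq:A2}, \eqref{eq:A1} on a basis of the range of $\Pi$, and $\|D-\Ob^{1/2}\|\le\epsilon\sqrt\rho$. The last bound uses $\|\Pi m\|^2/\sqrt n=o(\rho)$. We set
\[
\zeta_k=n^{-1/2}G^*\Pi^\perp\cu_k(\wh\Y)\Pi^\perp G,\qquad\zeta'_k=\Pi\cu_k(\wh\Y)\Pi^\perp G .
\]
The statistic splits into three parts. The part that is quadratic in $\Pi m$ is $\bar S+O(\epsilon\rho^2)$. The mixed part is $O(\rho^{3/2}n^{-1/4})\|\zeta'\|=o(\rho)\|\zeta'\|$. The last part is $\sum_k\Tr(D\wh\La^kD^*\zeta_k)$. Hence
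\begin{equation}\label{eq:dec}
S-\bar S=\sum_k\Tr(\Gamma_k\zeta_k)+O(\epsilon\rho)\big(\rho+\|\zeta\|+\|\zeta'\|\big),\qquad\Gamma_k=\Ob^{1/2}\wh\La^k\Ob^{1/2},
\end{equation}
and $\|\Gamma\|^2=\sum_k\|\Gamma_k\|^2=s^2$.

The matrices $\zeta_k$ and $\Gamma_k$ are Hermitian, block-diagonal for even $k$ and block-antidiagonal for odd $k$. For any family $\Gamma$ of this shape, $\sum_k\Tr(\Gamma_k\zeta_k)$ is a Hermitian form in the entries of $G$. Let $\mathcal Q$ be its matrix. When $k$ and $l$ have the same parity, corresponding non-zero blocks of $\cu_k(\wh\Y)$ and $\cu_l(\wh\Y)$ have scalar product $\frac12\Tr(\cu_k\cu_l)(\wh\Y)$. Each diagonal block of $\cu_k(\wh\Y)$ has trace $\frac12\Tr\cu_k(\wh\Y)$. Inserting $\Pi^\perp$ changes these quantities by $O(1)$. It follows from \eqref{eq:A2} that
\[
\|\mathcal Q\|_2\le C\|\Gamma\|/\sqrt n,\qquad|\Tr\mathcal Q|\le C\epsilon\|\Gamma\|,\qquad\Tr\mathcal Q^2=(1+O(\epsilon))\|\Gamma\|^2 .
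\]
For $\|\Gamma\|=o(\sqrt n)$, we obtain
\begin{equation}\label{eq:quad}
\log\E\Big[\exp\sum_k\Tr(\Gamma_k\zeta_k)\Bigm|\Y\Big]=-\log\det(\mathbf I-\mathcal Q)
=\tfrac12\|\Gamma\|^2+O(\epsilon)\big(\|\Gamma\|+\|\Gamma\|^2\big).
\end{equation}
The vector $\zeta$ has bounded dimension. Given $\Y$, the vector $\zeta'$ is Gaussian with bounded dimension and covariance. For fixed large $M$, the event $\|\zeta\|+\|\zeta'\|>M\rho$ thus has probability at most $Ce^{-cM^2\rho^2}$. Outside this event, the remainder in \eqref{eq:dec} is $O(\epsilon M\rho^2)$.

We choose $M$ large and then $\epsilon$ small. Statement (i) follows from the convergence of the conditional Laplace transforms \eqref{eq:quad}. Statement (ii) follows from \eqref{eq:quad} at $t\Gamma$ or $-t\Gamma$ and Markov's inequality.

\medskip
\emph{Proof of \eqref{eq:scalar}.} The function to be maximized is increasing for $q\le p$. For $q\ge p$, its derivative is $2\big(\lambda^2q+\frac1{1-p}-\frac1{1-q}\big)$. As $\lambda<1$, this derivative decreases strictly from a non-negative value to $-\infty$. At its zero, $y=(1-q)/(1-p)$ equals $1-\lambda^2q(1-q)$. The maximum is therefore
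\[
\lambda^2q^2-2(y-1-\log y)=\lambda^2q(2-q)+2\log y .
\]
With $\lambda'=\lambda(1-q)$, the equation defining $q$ also gives the factorization
\[
g_{\lambda,p}(x)=\frac{1-\lambda'x+\lambda'^2}{y\,(1-\lambda x+\lambda^2)} .
\]
Finally, $\int\ct_k\,d\sigma$ equals $-1$ for $k=2$ and $0$ for the other $k\ge1$, so $\int\log(1-zx+z^2)\,d\sigma(x)=z^2/2$ for $0\le z<1$. Thus $e_\lambda(p)=2\log y+\lambda^2-\lambda'^2$, which is the same value.

\end{document}
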